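\documentclass[a4paper]{article}

\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\GF}{\mathfrak{F}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\tin}{\mathsf{in}}
\newcommand{\tout}{\mathsf{out}}
\newcommand{\Put}{\mathsf{put}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\ty}[2]{[{#1}\triangleright{#2}]}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Fixed Initial Credit Problem for Partial-Observation Energy Games
with $d+1$ States is $\FF_d$-complete for Every $d\ge 3$}
\author{Claude}
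\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The fixed initial credit problem for energy games with partial observation is
known to be \textsc{Ack}-complete. We locate it in the fast-growing hierarchy
when the number of states, or the size of the observations, is fixed. For every
$d\ge3$ the problem is $\FF_d$-complete for games with $d+1$ states. Hardness
holds for blind games on a single automaton, with only the weights and the
credit as input. The problem is thus \textsc{Tower}-complete for four states,
whereas it is elementary for three. It is also $\FF_d$-complete for games whose
observations have at most $d\ge3$ states. For observations with at most two
states and binary weights it is \textsc{Exptime}-complete.
\end{abstract}

\section{Introduction}
In an energy game two players build an infinite path in a finite weighted
automaton. Eve names a letter, Adam picks a transition carrying that letter, and
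the weight of the transition is added to a running total. The \emph{fixed
initial credit problem} asks whether Eve can keep this total non-negative
forever, starting from a given value. When she sees the current state, the
problem is equivalent to solving mean-payoff games~\cite{bflms08}. It is
therefore in $\mathrm{NP}\cap\mathrm{coNP}$, and a quasipolynomial algorithm has
recently been announced~\cite{openai26}.

Under \emph{partial observation} the states are grouped into observations, and
Eve learns only the group of the current state. If there is a single group, the
game is \emph{blind}. Degorre et al.~\cite{ddgrt10} proved that the problem
remains decidable, and P\'erez~\cite{perez17} that it is \textsc{Ack}-complete,
already for blind games. The same complexity has been established for
universality of one-counter nets~\cite{ht14} and for emptiness of alternating
one-counter nets~\cite{an27}.

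P\'erez's theorem leaves open how large a game has to be, and how much has to be
hidden from Eve, for this complexity to arise. For $n$ states his analysis gives
a running time in level $n+3$ of the Grzegorczyk hierarchy, and so membership in
the fast-growing class $\FF_{n+4}$. It gives no primitive-recursive bound for
observations of bounded size. His reduction produces blind games whose number of
states grows with the simulated machine. We know of no earlier non-elementary
lower bound for a fixed value of either parameter.

\paragraph*{Contributions}
We give matching bounds for both parameters (Theorems~\ref{thm:upper},
\ref{thm:states} and~\ref{thm:width}). Call the size of the largest observation
the \emph{width} of a game. With numbers written in binary, the results are as
follows.
\begin{center}
\begin{tabular}{ll}
\hline
Class of games & Fixed initial credit problem\\
\hline
at most $3$ states & in \textsc{2Exptime}\\
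at most $d+1$ states, $d\ge3$ & $\FF_d$-complete, even for blind games\\
width at most $2$ & \textsc{Exptime}-complete\\
width at most $d$, $d\ge3$ & $\FF_d$-complete\\
\hline
\end{tabular}
\end{center}
The problem therefore becomes non-elementary at exactly four states and at
exactly width three. From there on, each additional state raises the complexity
by exactly one level. The lower bound in the second row holds for one automaton,
depending only on $d$, of which just the weights and the initial credit vary. We
do not determine the exact complexity for two or three states.

The main difficulty is that the upper bound leaves no state to spare. All $d+1$
states are needed to generate large energy levels, so none can be reserved for
the control of a simulated machine, for a sink, or for initialization. We show
that three energy levels can simulate a Minsky machine together with its
control, which is kept in their residues. We then run the generation phase and
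the simulation phase on the same states, and separate them by the position of
one small energy level.

\paragraph*{Further related work}
The closest result is Schmitz's proof that reachability in lossy counter
machines with $d>3$ counters, and arbitrarily many control states, is
$\FF_d$-complete~\cite{schmitz19}. Our upper bound uses his idea of measuring
controlled antichains instead of bad sequences. Our pumping gadget is a
compressed form of P\'erez's, which computes fast-growing functions in the
manner of~\cite{schnoebelen10}. Repeating a simulation until Eve can no longer
afford to cheat is an idea from~\cite{mayr03,ddgrt10}. Testing an equality by
taking a minimum is familiar from min-plus automata, see e.g.~\cite{acmp18}.
Daviaud, Guillon and Merlet~\cite{dgm17} fix a machine and put its input in the
weights, as we do, to obtain undecidability results for max-plus automata with a
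bounded number of states.

\section{Preliminaries}

\paragraph*{Games}
We use the model of~\cite{perez17}. A \emph{game}
$G=(Q,q_0,\Sigma,\Delta,w,\Obs)$ has a finite set $Q$ of states, an initial
state $q_0$, a finite alphabet $\Sigma$, transitions $\Delta\subseteq
Q\times\Sigma\times Q$, weights $w:\Delta\to\mathbb Z$, and a partition $\Obs$
of $Q$ into observations. Every state must have an outgoing transition for every
letter. The \emph{width} of $G$ is $\max_{o\in\Obs}|o|$, and $G$ is \emph{blind}
if $\Obs=\{Q\}$. Let $W$ be the least positive integer that bounds the absolute
values of all weights.

\paragraph*{Plays and strategies}
A \emph{play} is an infinite path $q_0\sigma_0q_1\sigma_1\dots$ of transitions.
Replacing each state of a prefix by its observation gives the \emph{observation
sequence} of the prefix. An \emph{observation-based strategy} maps observation
sequences to letters, and a play is consistent with it if each $\sigma_i$ is the
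prescribed letter. Given an \emph{initial credit} $c_0\in\mathbb N$, the
\emph{energy level} of a prefix is $c_0$ plus the sum of its weights. A strategy
is \emph{winning} if no prefix of a consistent play has a negative energy level.

\begin{problem}[Fixed initial credit problem]
The input is a game $G$ and a credit $c_0$, with numbers in binary. Does Eve
have a winning observation-based strategy?
\end{problem}

\paragraph*{The complexity classes}
We follow~\cite{schmitz16}. Let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{x+1}(x)$,
where the exponent denotes iteration. Thus $F_1(x)=2x+1$ and
$F_2(x)=2^{x+1}(x+1)-1$. For $j\ge2$, the class $\GF_j$ consists of the
functions computable in time $O(F_j^c(n))$ for some constant $c$. It contains
$F_j$ and is closed under composition, and $\GF_2$ is the class of elementary
functions. For $d\ge3$,
\[ \textstyle
\FF_d:=\bigcup_{p\in\GF_{d-1}}\textsc{Dtime}\bigl(F_d(p(n))\bigr),
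\]
and $\FF_d$-hardness refers to many-one reductions in $\GF_{d-1}$. These classes
form a strict hierarchy. Its first level, $\FF_3=\textsc{Tower}$, strictly
contains the elementary problems.

\begin{lemma}[From~{\cite[Lemma 4.6]{schmitz16}}]\label{lem:absorb}
For $d\ge3$ and $f,g\in\GF_{d-1}$ there is $p\in\GF_{d-1}$ with $f\circ F_d\circ
g\le F_d\circ p$.
\end{lemma}

\section{Upper bound}
Fix a game $G$ of width at most $k$ and a credit $c_0$. We first recall how the
knowledge of Eve is described by belief functions, and show that she may ignore
all energy above a threshold. We then bound this threshold and place the bound
in the fast-growing hierarchy.

\subsection{Reduction to a capped safety game}

\paragraph*{Belief functions}
A \emph{belief} is a function $f:Q\to\mathbb Z\cup\{\infty\}$ whose support
$\supp(f)=\{q\mid f(q)\ne\infty\}$ is a non-empty subset of an observation. Its
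\emph{norm} $\norm f$ is its largest finite value. We write $f\preceq g$ if the
supports are equal and $f\le g$ pointwise. The initial belief $f_0$ has support
$\{q_0\}$ and value $c_0$ there. For $\sigma\in\Sigma$ and $o\in\Obs$, put
\[
g(q)=\min\{f(p)+w(p,\sigma,q)\mid(p,\sigma,q)\in\Delta\}\quad\text{for }q\in o,
\]
where $\min\emptyset=\infty$, and put $g(q)=\infty$ for $q\notin o$. If $g$ has
non-empty support, it is a \emph{$\sigma$-successor} of $f$. In that case $\norm
g\le\norm f+W$. For fixed $\sigma$ and $o$, taking successors is monotone with
respect to $\preceq$.

The \emph{belief game} starts at $f_0$. In each round Eve chooses $\sigma$ and
Adam chooses a $\sigma$-successor. Eve wins if all beliefs are non-negative. By
induction, the belief reached along an observation sequence assigns to $q$ the
least energy level of a prefix that has this observation sequence and ends in
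$q$. This gives the following.

\begin{lemma}[From~\cite{ddgrt10}]\label{lem:belief}
Eve has a winning observation-based strategy in $G$ with credit $c_0$ if and
only if she wins the belief game.
\end{lemma}

\paragraph*{Capping}
A \emph{bad path} is a finite sequence $f_0,f_1,\dots,f_r$ of non-negative
beliefs that starts with the initial belief, in which each belief is a successor
of the previous one, and in which $f_i\not\preceq f_j$ whenever $i<j$. For $U\ge
c_0$, the \emph{$U$-capped game} is played like the belief game, except that
after each round every finite value above $U$ is lowered to $U$. It is a safety
game with at most $|Q|(U+2)^k$ safe positions.

\begin{lemma}\label{lem:cap}
If all beliefs on bad paths have norm at most $U$, then the belief game and the
$U$-capped game have the same winner.
\end{lemma}
\begin{proof}
By monotonicity, capped beliefs stay below the true ones. A winning strategy for
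Eve in the capped game therefore wins the belief game.

Conversely, fix a winning strategy for Eve in the belief game. Let $Y$ be the
set of last elements of bad paths consistent with it. Then $f_0\in Y$, and all
members of $Y$ are non-negative with norm at most $U$. Take $f\in Y$, such a
path ending in $f$, and the letter $\sigma$ prescribed next. A
$\sigma$-successor of $f$ either extends the path to a bad path, or lies above
an element of the path. In both cases it lies above a member of $Y$. By
monotonicity the same is true of the $\sigma$-successors of any $g\succeq f$.
It remains true after capping, since members of $Y$ have norm at most $U$. So in
the capped game Eve can always stay above a member of $Y$.
\end{proof}

\subsection{Bounding the norms on bad paths}
Let $C=kW$, and define
\[
H_0(x)=x+C,\qquad H_{j+1}(x)=H_j^{x+1}(x).
\]
These functions are increasing and satisfy $x<H_j(x)\le H_{j+1}(x)$. For a
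finite multiset $D$ of positive integers $e_1\ge\dots\ge e_r$, let
$H_D=H_{e_1-1}\circ\dots\circ H_{e_r-1}$. This is the identity if $D$ is empty.
Let $D_0$ be the multiset of the sizes of all non-empty subsets of observations.

\begin{lemma}\label{lem:norm}
Every belief on a bad path has norm at most $H_{D_0}(kc_0)$.
\end{lemma}
\begin{proof}
Call a belief on the path a \emph{record} if its norm exceeds the norms of all
earlier beliefs. Let $g_0=f_0,g_1,\dots,g_t$ be the records. It suffices to
bound their norms. The belief just before $g_{i+1}$ has norm at most
$\norm{g_i}$, so $\norm{g_{i+1}}\le\norm{g_i}+W$. Hence
\[
k\norm{g_i}\le x_i:=kc_0+iC .
\]
The records are pairwise incomparable. Indeed, for $i<j$ we have
$g_i\not\preceq g_j$ because the path is bad, and $g_j\not\preceq g_i$ because
$g_j$ has the larger norm.

A \emph{region} is the set of all non-negative beliefs with a given support and
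with given values on a given proper subset of that support. The other states of
the support are \emph{free}, and their number is the \emph{dimension} of the
region. For $0\le i\le t$ we construct a finite list of regions that covers
$g_i,\dots,g_t$, and we let $D_i$ be the multiset of its dimensions. The first
list has one region for each possible support, with all states free. This agrees
with the definition of $D_0$. We will ensure that
\begin{equation}\label{eq:potential}
H_{D_{i+1}}(x_{i+1})\le H_{D_i}(x_i).
\end{equation}
The lemma follows, since then $\norm{g_i}\le x_i\le H_{D_i}(x_i)\le
H_{D_0}(x_0)$.

Pick a region $R$ of the $i$-th list that contains $g_i$, and let $e$ be its
dimension. If $e=1$, then $R$ is totally ordered and contains no other record,
so we delete it. Here $H_{D_i}=H_{D_{i+1}}\circ H_0$ and $x_{i+1}=H_0(x_i)$,
which gives~\eqref{eq:potential}.

Suppose $e\ge2$. A later record in $R$ is smaller than $g_i$ at some free state.
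We therefore replace $R$ by all regions obtained by fixing one free state $q$ to
one value in $\{0,\dots,g_i(q)-1\}$. They have dimension $e-1$, and their number
$\nu$ is at most $k\norm{g_i}\le x_i$. We can write
\[
H_{D_i}=A\circ H_{e-1}\circ B,\qquad H_{D_{i+1}}=A\circ H_{e-2}^{\nu}\circ B,
\]
where $B=H_{j_1}\circ\dots\circ H_{j_r}$ with $e-2\ge j_1\ge\dots\ge j_r\ge0$.
Comparing the index sequences $(j_1,\dots,j_r,0)$ and $(e-2,j_1,\dots,j_r)$ term
by term shows that $B\circ H_0\le H_{e-2}\circ B$. As $\nu\le x_i\le B(x_i)$, we
get
\[
H_{e-2}^{\nu}(B(x_{i+1}))\le H_{e-2}^{\nu+1}(B(x_i))\le H_{e-1}(B(x_i)).
\]
Applying $A$ yields~\eqref{eq:potential}.
\end{proof}

\subsection{A fast-growing bound on the size of the safety game}
The functions $H_j$ depend on the input through $C$. The next lemma moves this
dependence into the argument. Let $\psi(x)=C(x+1)-1$, and note that $\psi(x)\ge
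x$.

\begin{lemma}\label{lem:conjugate}
We have $H_1(x)+1=(C+1)(x+1)$ and $H_2(x)+1=(C+1)^{x+1}(x+1)$. For all $j\ge2$
we have $\psi\circ H_j\le F_j\circ\psi$.
\end{lemma}
\begin{proof}
The first identity is immediate, and iterating it gives the second. Since
$C+1\le2^C$,
\[
\psi(H_2(x))+1=(C+1)^{x+1}C(x+1)\le2^{C(x+1)}C(x+1)=F_2(\psi(x))+1 .
\]
If the inequality holds for $j$, then $\psi(H_{j+1}(x))\le
F_j^{x+1}(\psi(x))\le F_{j+1}(\psi(x))$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d\ge3$. The fixed initial credit problem is in $\FF_d$ for games of width
at most $d$, and also for games with at most $d+1$ states. It is in
\textsc{Exptime} for width at most $2$, and in \textsc{2Exptime} for at most $3$
states.
\end{theorem}
\begin{proof}
Let $U=H_{D_0}(kc_0)$. By Lemmas~\ref{lem:belief}--\ref{lem:norm} it suffices to
compute $U$, by unfolding its definition, and to solve the $U$-capped game. For
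fixed $k$ this takes time polynomial in $U$ and the input size.

For width at most $d$, take $k=d$. Then $D_0$ has $r\le2^d|Q|$ elements, each at
most $d$. By Lemma~\ref{lem:conjugate},
\[
U\le H_{d-1}^r(kc_0)\le F_{d-1}^r(\psi(kc_0))\le F_d(\psi(kc_0)+r).
\]
For at most $d+1$ states, take $k=d+1$. Then $D_0$ has fewer than $2^{d+1}$
elements, and at most one of them equals $d+1$. Hence
\[
U\le H_d\bigl(H_{d-1}^{2^{d+1}}(kc_0)\bigr)
\le F_d\bigl(F_{d-1}^{2^{d+1}}(\psi(kc_0))\bigr).
\]
The number $\psi(kc_0)$ is at most exponential in the input size, and $d$ is a
constant. In both cases the argument of $F_d$ is therefore bounded by a function
in $\GF_{d-1}$ of the input size. Lemma~\ref{lem:absorb} gives membership in
$\FF_d$.

For width at most $2$, take $k=2$. Then $U+1\le(C+1)^{4|Q|}(2c_0+1)$, which is
exponential. For at most $3$ states, take $k=3$. Then $U\le H_2(H_1^6(3c_0))$,
which is doubly exponential.
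\end{proof}

\section{Lower bound}
Fix $d\ge3$ and a language $\calZ\in\FF_d$. Given a word $z$, we will build a
blind game with $d+1$ states that Eve wins if and only if $z\in\calZ$. We first
express membership in $\calZ$ as the existence of a bounded infinite run of a
program with one register. We then simulate this program on three states.
Finally, we add a gadget that supplies the energy the simulation needs.

\subsection{From Minsky machines to register programs}
A deterministic \emph{Minsky machine} has finitely many states and counters over
$\mathbb N$. In each non-halting state it either increments a counter, or tests
a counter and branches, decrementing the counter if it is positive. We will have
no control over the configuration in which Eve's simulation becomes faithful, so
we need a machine that behaves well from every configuration.

\begin{lemma}\label{lem:minsky}
There are a deterministic two-counter machine $M$ with a state $q_I$ and a
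halting state $q_F$, an elementary function $z\mapsto I_z\in\mathbb N$, and
$p\in\GF_{d-1}$, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Every infinite run of $M$, from any configuration, has unbounded counters.
\item The run from $(q_I,I_z,0)$ reaches $q_F$ if and only if $z\in\calZ$. If it
does, it ends with both counters zero, and they never exceed $F_d(p(|z|))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a Turing machine that decides $\calZ$ in time $T=F_d(p'(|z|))\ge|z|$, with
$p'\in\GF_{d-1}$. The standard simulation~\cite{minsky67,fmr68} gives a
deterministic three-counter machine that decides $\calZ$ when started on $(\bar
z,0,0)$, where $\bar z\le2^{O(|z|)}$ codes $z$. Its running time and its
counters are bounded by $2^{O(T)}$. Add a fourth counter that is incremented
after every instruction. Following Minsky, $M$ stores the four values as one
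number $g=2^{x_1}3^{x_2}5^{x_3}7^{x_4}$ in its first counter. So $I_z=2^{\bar
z}$.

Each instruction becomes a block of $M$. The block first halts and rejects if
$g=0$. It then multiplies $g$ by one of $2,3,5$, or tests divisibility by that
prime and divides if possible. Finally it multiplies $g$ by $7$. Each of these
arithmetic operations is a loop that empties the first counter into the second,
followed by a loop that empties the second into the first, at suitable rates.
Remainders are kept in the control state. When the simulated machine rejects,
$M$ halts. When it accepts, $M$ empties both counters and enters $q_F$. On the
run from $(q_I,I_z,0)$ the counters are at most doubly exponential in $T$, so
(ii) follows from Lemma~\ref{lem:absorb}.

Each loop decrements a counter that it never increments, so it terminates from
every configuration. An infinite run therefore completes infinitely many blocks.
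After the first of them, every block starts with the second counter zero and
with $g>0$, and it increases the exponent of $7$ in $g$. This proves (i).
\end{proof}

\paragraph*{Register programs}
A \emph{type} is an ordering $(a,b,c)$ of the three numbers $0,1,5$. Its
\emph{input rate} is $a-c$ and its \emph{output rate} is $b-a$. We denote the
type by $\ty{a-c}{b-a}$. The six types are:
\[
\begin{array}{cccccc}
(1,5,0)&(5,0,1)&(0,1,5)&(0,5,1)&(5,1,0)&(1,0,5)\\
\ty14&\ty4{-5}&\ty{-5}1&\ty{-1}5&\ty5{-4}&\ty{-4}{-1}.
\end{array}
\]
To see where they come from, picture three points moving on a line with speeds
$a,b,c$. Suppose that the first two start together, and that the third starts at
signed distance $j(a-c)$ from them. After $j$ time units the first and the third
meet, and the second is at signed distance $j(b-a)$ from them. A single motion
thus multiplies the distance by any of six ratios, according to how the speeds
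are assigned.

\begin{definition}[Register program]
A register program has stages $1,\dots,m$, among them $s_I$ and $s_F$, and a set
of edges $(s,r,s')$, where $s,s'$ are stages and $r\in\{-1,0,1\}$. Each stage
$s$ has a type, with rates $\tin(s)$ and $\tout(s)$. A configuration is a pair
$(s,x)$ with $x\in\mathbb Z$. On input $X\ge1$, the possible steps are
\[
(s,\;j\cdot\tin(s))\to(s',\;j\cdot\tout(s)+r)
\]
for each edge $(s,r,s')$ and each integer $j\ge1$, together with the restart
$(s_F,0)\to(s_I,X)$.
\end{definition}

\begin{lemma}\label{lem:program}
There are a register program $P$ and a function $z\mapsto(X,N)$ in $\GF_{d-1}$,
with $X\ge1$, such that the following hold for $P$ on input $X$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $z\in\calZ$, there is an infinite run from $(s_I,X)$ on which $|x|\le
F_d(N)/10$.
\item If $z\notin\calZ$, then $|x|$ is unbounded on every infinite run, from any
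configuration.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the following chains of stages, linked by edges with $r=0$:
\begin{align*}
\Mul_4&=\ty14, & \Mul_{25}&=\ty14\,\ty4{-5}\,\ty{-1}5,\\
\Div_4&=\ty4{-5}\,\ty{-5}1, & \Div_{25}&=\ty5{-4}\,\ty{-4}{-1}\,\ty{-5}1 .
\end{align*}
Their complete traversals are exactly the following, for $y\ge1$:
\begin{align*}
&y\to4y, && y\to4y\to-5y\to25y,\\
&4y\to-5y\to y, && 25y\to-20y\to-5y\to y .
\end{align*}
Edges leaving these four chains also have $r=0$. For $r\in\{-1,0,1\}$, let
$\Add_r$ be the chain $\Mul_4\Div_4$ with label $r$ on the edges leaving it. It
maps each $x\ge1$ to $x+r$.

A number $x\ge1$ represents the counter values $(v_4(x),v_{25}(x))$, where
$v_\beta(x)$ is the largest $i$ such that $\beta^i$ divides $x$. Multiplying or
dividing by one of the two bases does not affect the other counter. For each
state $q$ of $M$, take a copy of $\Add_0$ and call its first stage the
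\emph{entry} of $q$. For each transition of $M$ from $q$ to $q'$ on the counter
with base $\beta$, join this copy to the entry of $q'$ through fresh chains:
\begin{itemize}[nosep]
\item for an increment, through $\Mul_\beta$;
\item for a decrement, through $\Div_\beta$;
\item for a successful zero-test, through each of the chains
$(\Add_1)^i\,\Div_\beta\,\Mul_\beta\,(\Add_{-1})^i$ with $1\le i<\beta$.
\end{itemize}
One of the zero-test chains can be traversed if and only if $\beta$ does not
divide $x$, and it leaves $x$ unchanged. Passages from one entry to the next
therefore correspond exactly to steps of $M$ on the represented counter values.
Finally, join the copy for $q_F$ through $\Add_{-1}$ to a new stage $s_F$, of
any type and without outgoing edges. Let $s_I$ be the entry of $q_I$, and let
$X=4^{I_z}$.

If $z\in\calZ$, then $P$ can follow the run of $M$, reach the entry of $q_F$
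with $x=1$, move to $(s_F,0)$ and restart. It can repeat this forever. On this
run $|x|\le2^{O(F_d(p(|z|)))}$, so Lemma~\ref{lem:absorb} provides a suitable
$N$.

Now consider any infinite run with $|x|$ bounded. Every cycle of edges contains
an entry, and an entry can only be left with $x\ge1$. A suffix without restarts
would thus give an infinite run of $M$ with bounded counters, contradicting
Lemma~\ref{lem:minsky}(i). So the run restarts infinitely often. Between two
consecutive restarts it simulates a run of $M$ from $(q_I,I_z,0)$ to $q_F$,
which shows that $z\in\calZ$.
\end{proof}

\subsection{Simulation on three states}\label{sec:sim}
Fix $z$, let $P,X,N$ be as in Lemma~\ref{lem:program}, and let $m$ be the number
of stages of $P$. Put
\[
c_0=2N+1,\qquad L=3m+c_0+1 .
\]
The gadget has three states $\gamma_0,\gamma_1,\gamma_5$, and we write their
belief values as a vector $u=(u_0,u_1,u_5)\in\mathbb Z^3$. For a stage $s$ of
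type $(a,b,c)$, we say that $u$ \emph{encodes} $(s,x)$ if
\[
u_a=u_b\qquad\text{and}\qquad u_c-u_a=3(Lx+s).
\]
For the same $s$ and integers $r,\mu,\nu$, let $\Put_{s,r}(\mu,\nu)$ be the
vector $u$ with
\[
u_a=u_b=\mu-(Lr+s),\qquad u_c=\nu+2(Lr+s).
\]
Its coordinates sum to $2\mu+\nu$, and $u_c-u_a=\nu-\mu+3(Lr+s)$.

\paragraph*{The simulation letters}
We describe each letter by its action on $u$.
\begin{itemize}
\item The letter $\ell$ adds $3L(i-2)$ to each $u_i$. That is,
$\ell(u)=u+(-6L,-3L,9L)$.
\item Each edge $e=(s,r,s')$ of $P$ is a letter. With $(a,b,c)$ the type of $s$
and $\hat u=\ell(u)$,
\[
e(u)=\Put_{s',r}\bigl(\min\{\hat u_a+s,\;\hat u_c-2s\},\;\hat u_b+s\bigr).
\]
\item The letter $\rho$ performs the restart. With $(a,b,c)$ the type of $s_F$,
\[
\rho(u)=\Put_{s_I,X}(\mu,\mu),\qquad
\mu=\min\{u_a+s_F,\;u_b+s_F,\;u_c-2s_F\}.
\]
\end{itemize}
In every case a new coordinate $u'_j$ is a minimum of terms $u_i+h$, with at
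most one term for each $i$. Each such term becomes a transition from $\gamma_i$
to $\gamma_j$ of weight $h$. Every $u_i$ occurs in some term, so each of the
three states has a transition for each letter.

We call a letter \emph{exact} at $u$ if it preserves the sum of the coordinates.

\begin{lemma}\label{lem:step}
No simulation letter increases the sum of the coordinates, and $\ell$ is always
exact. Moreover:
\begin{enumerate}[label=(\alph*),nosep]
\item The letter $\rho$ is exact at $u$ if and only if $u$ encodes $(s_F,0)$.
The vector $\rho(u)$ always encodes $(s_I,X)$.
\item Let $e=(s,r,s')$, where $s$ and $s'$ have types $(a,b,c)$ and
$(a',b',c')$, and let $\hat u=\ell(u)$. Then $e$ is exact at $u$ if and only if
$\hat u_c-\hat u_a=3s$. In that case $u'=e(u)$ satisfies
$u'_{c'}-u'_{a'}=\hat u_b-\hat u_a+3(Lr+s')$.
\item If $u$ encodes $(s,x)$ and $j\ge1$, then $e=(s,r,s')$ is exact at
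$\ell^{j-1}(u)$ if and only if $x=j\cdot\tin(s)$. In that case
$e(\ell^{j-1}(u))$ encodes $(s',j\cdot\tout(s)+r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The letter $\ell$ adds a vector with sum zero. A minimum is at most the average
of its arguments, with equality only if they all agree. Hence the sum of
$\rho(u)$ is at most $(u_a+s_F)+(u_b+s_F)+(u_c-2s_F)$, and the sum of $e(u)$ is
at most $(\hat u_a+s)+(\hat u_c-2s)+(\hat u_b+s)$. Both expressions equal the
sum of $u$, and the cases of equality give (a) and (b). For (c), apply (b) to
$\hat u=\ell^j(u)$, which satisfies
\[
\hat u_c-\hat u_a=3s+3L\bigl(x-j\cdot\tin(s)\bigr),\qquad
\hat u_b-\hat u_a=3Lj\cdot\tout(s).\qedhere
\]
\end{proof}

Nothing prevents Eve from playing edges in the wrong order, or from reaching a
vector that encodes no configuration. The next lemma shows that such errors die
out once all letters are exact.

\begin{lemma}\label{lem:sync}
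Apply an infinite word of simulation letters to any vector of $\mathbb Z^3$.
Suppose that every letter is exact when applied, and that infinitely many
letters differ from $\ell$. Let $u^t$ be the vector just after the $t$-th letter
other than $\ell$. Then $u^3,u^4,\dots$ encode the successive configurations of
a run of $P$.
\end{lemma}
\begin{proof}
All congruences are modulo $3L$. The letter $\ell$ preserves the residues of all
coordinates. Each $u^t$ is a value of some $\Put_{s',r}$. Let $i_t$ be the last
entry of the type of $s'$. The two coordinates of $u^t$ other than $i_t$ are
equal. Let $\theta_t$ be the amount by which coordinate $i_t$ exceeds them.

Let $t\ge1$. If $u^{t+1}$ is produced by $\rho$, then $\theta_{t+1}\equiv3s_I$.
Suppose instead that it is produced by an edge $(s,r,s')$, where $s$ has type
$(a,b,c)$. By Lemma~\ref{lem:step}(b), $u^t_c-u^t_a\equiv3s\not\equiv0$, so
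$i_t\ne b$. The same lemma gives $\theta_{t+1}\equiv u^t_b-u^t_a+3s'$. Two cases
remain:
\begin{align*}
\text{(A)}\quad&i_t=c, & \theta_t&\equiv3s, & \theta_{t+1}&\equiv3s';\\
\text{(B)}\quad&i_t=a, & \theta_t&\equiv-3s, & \theta_{t+1}&\equiv3s+3s'.
\end{align*}
It follows that for every $t\ge2$, $\theta_t$ is congruent to a number in
$[3,6m]$. Then $\theta_t+3s$ is congruent to a number in $[6,9m]$. Since
$9m<3L$, case (B) cannot occur for $t\ge2$. So for $t\ge3$ the vector $u^t$
encodes a configuration $(s_t,x_t)$, where $s_t$ is the target stage of the
letter that produced it.

Now let $t\ge3$. If $u^{t+1}$ is produced by an edge with source $s$, then (A)
gives $3s\equiv3s_t$. Hence $s=s_t$, and Lemma~\ref{lem:step}(c) shows that
$(s_t,x_t)\to(s_{t+1},x_{t+1})$ is a step of $P$.

If $u^{t+1}$ is produced by $\rho$, then $\ell^j(u^t)$ encodes $(s_F,0)$ for
some $j\ge0$. Modulo $3L$, exactly one coordinate of this vector differs from
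the other two, and its excess is congruent both to $3s_t$ and to $3s_F$. Hence
$s_t=s_F$. With $(a,b,c)$ the type of $s_F$, coordinates $a$ and $b$ then agree
in both $u^t$ and $\ell^j(u^t)$, which forces $j=0$. So $x_t=0$, and the step is
a restart.
\end{proof}

\begin{proposition}\label{pro:sim}
If $z\in\calZ$ and $B\ge L\cdot F_d(N)$, then $\Put_{s_I,X}(B,B)$ is
non-negative and some infinite word of simulation letters keeps it non-negative.
If $z\notin\calZ$, then no vector of $\mathbb N^3$ is kept non-negative by an
infinite word of simulation letters.
\end{proposition}
\begin{proof}
Let $z\in\calZ$ and $R=F_d(N)/10$, so that $R\ge X\ge1$. The starting vector
encodes $(s_I,X)$. Follow the run of Lemma~\ref{lem:program}(a), playing
$\ell^{j-1}e$ for a step along $e$ with parameter $j$, and $\rho$ for a restart.
By Lemma~\ref{lem:step} all letters are exact, so the average of the coordinates
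remains $B$. In the vectors that encode the configurations of the run, the
coordinates differ by at most $3(LR+m)\le4LR$. Since $j\le|x|\le R$, the letters
$\ell$ of one step lower a coordinate by at most $6LR$. All coordinates thus
stay at least $B-10LR\ge0$.

Conversely, suppose that an infinite word keeps some vector non-negative. The
sum of the coordinates is a non-increasing natural number. So the vectors are
bounded, and all letters in some suffix are exact. Infinitely many letters
differ from $\ell$, because $\ell$ decreases $u_0$. By Lemma~\ref{lem:sync}, $P$
has an infinite run with $|x|$ bounded. Lemma~\ref{lem:program}(b) then implies
$z\in\calZ$.
\end{proof}

The application of $\ell$ built into each edge letter has a second purpose. It
disables the whole gadget as long as $\gamma_0$ or $\gamma_1$ has little energy.

\begin{lemma}\label{lem:guard}
For every simulation letter and each $i\in\{0,1\}$, some transition leaving
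$\gamma_i$ on that letter has weight less than $-c_0$.
\end{lemma}
\begin{proof}
For $\ell$ the weight is at most $-3L$. For $\rho$, two transitions leaving
$\gamma_i$ have weight at most $s_F-(LX+s_I)\le m-L$. Consider an edge whose
source has type $(a,b,c)$, and recall that $|r|\le1$. If $i\in\{a,c\}$, the
weight is at most $-3L+m+L$. If $i=b$, it is at most $-3L+m+2(L+m)$. All these
numbers are at most $3m-L=-c_0-1$.
\end{proof}

\subsection{$F_d$-pumping on the same states}
We now define the blind game $G_z$. Its states are
$\chi,\alpha_1,\dots,\alpha_d$, its initial state is $\chi$, and the initial
credit is $c_0$. Three of these states double as the simulation gadget:
\[
\gamma_0=\alpha_d,\qquad\gamma_1=\chi,\qquad\gamma_5=\alpha_2 .
\]
They are distinct because $d\ge3$. The simulation letters act on them as in
Section~\ref{sec:sim}, and have self-loops of weight $0$ on all other states.

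There are also \emph{pumping letters} $\pi_1,\dots,\pi_d$. The transitions on
$\pi_j$ are the following.
\begin{center}
\begin{tabular}{lll}
\hline
Transition & Range & Weight\\
\hline
$\chi\to\chi$ & & $L$ if $j=1$, and $0$ otherwise\\
$\chi\to\alpha_i$ & $1\le i\le d$ & $2L$ if $i=1$, and $0$ otherwise\\
$\alpha_i\to\alpha_i$ & $j<i\le d$ & $0$\\
$\alpha_j\to\alpha_j$ & & $-L$ if $j=1$, and $-1$ otherwise\\
$\alpha_i\to\alpha_d$ & $1\le i<j$ & $-L$ if $i=1$, and $L$ otherwise\\
\hline
\end{tabular}
\end{center}
Informally, $\pi_1$ moves energy from $\alpha_1$ to $\chi$. For $j\ge2$, the
letter $\pi_j$ spends one unit of $\alpha_j$ and refills
$\alpha_1,\dots,\alpha_{j-1}$ from $\chi$. Their old values are sent to
$\alpha_d$, whose own value will be too small to be affected.

The last letter, $\#$, starts the simulation. It has a transition
$\alpha_1\to\alpha_1$ of weight $-L$, and transitions $\alpha_i\to\alpha_1$ of
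weight $0$ for $2\le i\le d$. It also has transitions from $\chi$ to
$\gamma_0,\gamma_1,\gamma_5$, whose weights are the coordinates of
$\Put_{s_I,X}(0,0)$. Playing $\#$ at a belief $f$ therefore puts the vector
$\Put_{s_I,X}(f(\chi),f(\chi))$ on the simulation gadget.

Every state has a transition for every letter. Since $G_z$ is blind, a strategy
is an infinite word, and a belief has exactly one successor for each letter. A
word is \emph{safe} if all beliefs along it are non-negative.

\begin{lemma}\label{lem:phases}
Every infinite word that is safe from the initial belief consists of finitely
many pumping letters, then $\#$, and then only simulation letters.
\end{lemma}
\begin{proof}
Initially $f(\chi)=c_0$. The letter $\#$ has a transition from $\chi$ of weight
$-(LX+s_I)<-c_0$, and Lemma~\ref{lem:guard} applies to $\chi=\gamma_1$. So the
first letter is a pumping letter. After it, all values are finite and
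$f(\alpha_d)\le c_0$.

Further pumping letters preserve these two properties. The letter $\pi_j$
strictly decreases $f(\alpha_j)$ and does not increase $f(\alpha_i)$ for $i>j$.
It thus decreases $(f(\alpha_d),\dots,f(\alpha_1))\in\mathbb N^d$
lexicographically, so a letter of another kind is eventually played. By
Lemma~\ref{lem:guard}, applied to $\alpha_d=\gamma_0$, that letter is $\#$.

After $\#$ we have $f(\alpha_1)\le c_0$, because of the transition
$\alpha_d\to\alpha_1$. Simulation letters preserve this value. Every other
letter has a transition of weight $-L<-c_0$ leaving $\alpha_1$, so it can never
be played again.
\end{proof}

\begin{lemma}\label{lem:pump}
Some finite word of pumping letters, with exactly $c_0+1$ occurrences of
$\pi_d$, is safe from the initial belief and leads to a belief $f$ with
$f(\chi)\ge L\cdot F_d(N)$ and $f(\alpha_1)\ge L$.
\end{lemma}
\begin{proof}
For $y\in\mathbb N$, call a belief $f$ \emph{$y$-ready} if
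\begin{gather*}
f(\chi)=c_0+Ly,\qquad c_0+L\le f(\alpha_1)\le f(\chi)+2L,\\
0\le f(\alpha_i)\le f(\chi)\ \text{ for }2\le i\le d,\qquad f(\alpha_d)\le c_0 .
\end{gather*}
We prove the following claim by induction on $j\in\{2,\dots,d\}$. From a
$y$-ready belief with $f(\alpha_j)\ge1$, some safe word leads to an
$F_{j-1}(y)$-ready belief, decreases $f(\alpha_j)$ by exactly one, and preserves
$f(\alpha_i)$ for $i>j$. The word consists of $\pi_j$ followed by pumping
letters of smaller index.

First play $\pi_j$. The transitions from $\chi$ do not affect the minimum at
$\alpha_i$ for $i\ge j$, since $f(\alpha_i)\le f(\chi)$. Those in the last row
of the table do not affect the minimum at $\alpha_d$, since they contribute at
least $c_0$. So $f(\alpha_j)$ drops by one, and $f(\chi)$ and the values of
larger index are unchanged. We now have $f(\alpha_1)=f(\chi)+2L$, and
$f(\alpha_i)=f(\chi)$ for $2\le i<j$. The belief is still $y$-ready.

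If $j=2$, continue with $\pi_1^{y+1}$. Each of these letters moves $L$ units
from $\alpha_1$ to $\chi$ and changes nothing else. We end with
$f(\alpha_1)=c_0+L$ and $f(\chi)=c_0+L(2y+1)$, so the belief is $F_1(y)$-ready.
If $j>2$, then $f(\alpha_{j-1})=c_0+Ly\ge y+1$. We can therefore apply the claim
for $j-1$ a total of $y+1$ times. As $F_{j-2}^{y+1}(y)=F_{j-1}(y)$, this proves
the claim.

From the initial belief, $\pi_d$ leads to a $0$-ready belief with
$f(\alpha_d)=c_0=2N+1$. Applying the claim $c_0$ times with $j=d$ gives a
$y$-ready belief with
\[
y=F_{d-1}^{2N+1}(0)\ge F_{d-1}^{N+1}(N)=F_d(N).\qedhere
\]
\end{proof}

We need no upper bound on what Eve can gain by pumping in some other way,
because the second half of Proposition~\ref{pro:sim} holds for every vector.

\begin{theorem}\label{thm:states}
For every $d\ge3$, the fixed initial credit problem for games with $d+1$ states
is $\FF_d$-complete. Hardness holds for blind games in which $Q$, $q_0$,
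$\Sigma$ and $\Delta$ are fixed, so that only the weights and the credit are
part of the input.
\end{theorem}
\begin{proof}
Membership is part of Theorem~\ref{thm:upper}. Suppose that $z\in\calZ$. Eve
plays the word of Lemma~\ref{lem:pump} and then $\#$. The support is now
$\{\alpha_1,\gamma_0,\gamma_1,\gamma_5\}$. The value of $\alpha_1$ is
non-negative, and the gadget holds $\Put_{s_I,X}(B,B)$ with $B\ge L\cdot
F_d(N)$. She continues with the word of Proposition~\ref{pro:sim} and wins.

Conversely, suppose that she wins. By Lemma~\ref{lem:phases} her word ends with
$\#$ and an infinite word of simulation letters. Pumping letters keep $f(\chi)$
finite, so after $\#$ the gadget holds a vector of $\mathbb N^3$. This vector is
kept non-negative, and Proposition~\ref{pro:sim} gives $z\in\calZ$.

The map $z\mapsto(G_z,c_0)$ is in $\GF_{d-1}$, and $\calZ\in\FF_d$ was
arbitrary. The problem is therefore $\FF_d$-complete. The states, letters and
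transitions of $G_z$ depend on $d$ and $P$, but not on $z$. Choosing $\calZ$ to
be $\FF_d$-complete proves the last statement.
\end{proof}

\subsection{Observations of bounded size}
When the number of states is unrestricted, the small value that $\alpha_d$ holds
during pumping can be stored in the observation. This lowers the width by one.
Below, $\top$ and $\bot$ are sinks, each forming an observation of its own, with
self-loops of weight $0$ and $-1$ respectively. Transitions into them have
weight $0$ unless stated otherwise.

For width two we use a routine encoding of \emph{countdown games}. Such a game
is given by a finite graph whose edges carry positive integers, an initial
vertex $v_0$ and a budget $b$, with numbers in binary. At position $(v,b')$ the
first player names a label $h\le b'$ of an edge leaving $v$. The second player
picks an edge $(v,h,v')$, and the game moves to $(v',b'-h)$. Deciding whether
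the first player can force the budget to reach $0$ from $(v_0,b)$ is
\textsc{Exptime}-complete~\cite{jls08}.

\begin{theorem}\label{thm:width}
The fixed initial credit problem for games of width at most $d$ is
$\FF_d$-complete for every $d\ge3$. For $d=2$, with binary weights, it is
\textsc{Exptime}-complete.
\end{theorem}
\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}.

\emph{Width $d\ge3$.} We keep the alphabet and the credit of $G_z$. For each
$t\in\{0,\dots,c_0+1\}$ there is an observation, called \emph{layer $t$}, made
of copies of the $d$ states $\chi,\alpha_1,\dots,\alpha_{d-1}$. Three fresh
states $\gamma_0,\gamma_1,\gamma_5$ form another observation, and we add $\top$
and $\bot$. The initial state is the copy of $\chi$ in layer $c_0+1$. The
transitions are as follows.
\begin{itemize}[nosep]
\item Each $\pi_j$-transition of $G_z$ that does not involve $\alpha_d$ is
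copied. The copies stay in layer $t$ if $j<d$. They lead from layer $t\ge1$ to
layer $t-1$ if $j=d$.
\item The letter $\#$ leads from each copy of $\chi$ to
$\gamma_0,\gamma_1,\gamma_5$ with the same weights as in $G_z$. The simulation
letters act on these three states as before.
\item \emph{Illegal} letters lead to $\bot$. These are the simulation letters in
any layer, $\pi_d$ in layer $0$, and $\#$ and the pumping letters on
$\gamma_0,\gamma_1,\gamma_5$.
\item Every state that still lacks a transition for some letter gets one to
$\top$.
\end{itemize}

Suppose that $z\in\calZ$. Eve plays the word used in the proof of
Theorem~\ref{thm:states}. It contains $\pi_d$ exactly $c_0+1$ times, so no letter
is illegal. Under the pumping letters of $G_z$, the values of
$\chi,\alpha_1,\dots,\alpha_{d-1}$ do not depend on that of $\alpha_d$. The
values in the layers, and later in the gadget, are therefore the same as in
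$G_z$. A play that enters $\top$ does so with a non-negative energy level and
keeps it. So Eve wins.

Conversely, suppose that she has a winning strategy, and let Adam never reveal
$\top$ in the belief game. He can do so because in the layers the support always
contains the copy of $\chi$, and neither these copies nor the $\gamma_i$ lead to
$\top$. Eve then plays no illegal letter. After her first letter the support is
a whole observation. In layer $t$, each further pumping letter decreases
$(t,f(\alpha_{d-1}),\dots,f(\alpha_1))$ lexicographically. So she eventually
plays $\#$, followed by simulation letters only. Proposition~\ref{pro:sim} gives
$z\in\calZ$.

\emph{Width two.} Given a countdown game, create an observation $\{v^+,v^-\}$
for each vertex $v$, the two sinks, and an initial state in an observation of
its own. The credit is $0$. The letters are the edge labels and $\mathsf{stop}$.
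From the initial state, every letter leads to $v_0^+$ with weight $0$ and to
$v_0^-$ with weight $b$. An edge $(v,h,v')$ gives $h$-transitions from $v^+$ to
$(v')^+$ of weight $h$, and from $v^-$ to $(v')^-$ of weight $-h$. If no edge
labelled $h$ leaves $v$, then $h$ leads from $v^+$ and $v^-$ to $\bot$. The
letter $\mathsf{stop}$ leads to $\top$, with weight $-b$ from $v^+$ and weight
$0$ from $v^-$.

Position $(v,b')$ corresponds to the belief with $f(v^+)=b-b'$ and $f(v^-)=b'$.
Playing a label that is not a legal countdown move loses, and legal moves have
the same successors in both games. Since $b'$ decreases, Eve must eventually
play $\mathsf{stop}$, and this is safe exactly when $b'=0$. Hence she wins if
and only if the first player wins the countdown game. The reduction takes
polynomial time.
\end{proof}

\end{document}
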